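\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\calE{\mathcal E}
\def\calM{\mathcal M}
\def\bE{\mathbb E}
\def\bM{\mathbb M}
\def\bP{\mathbb P}
\def\bQ{\mathbb Q}
\def\bR{\mathbb R}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\KLT}{\mathrm{D}_{\mathrm{KL}}^{T}}
\newcommand{\one}{\mathbf 1}

\title{Reflected Markovian Projection by Exponential Tilting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bridge matching methods for Schr\"odinger bridges rest on the Markovian projection, which replaces a mixture of bridges by the closest Markov diffusion while keeping its time marginals.
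\citet{haggbom2026} recently established both properties for reflected dynamics.
However, their proof needs a separate theory for each: Fokker--Planck equations with Neumann boundary conditions for the marginals, and finite-entropy Girsanov theory for optimality.
In this article, we obtain the marginals as a first-order condition of optimality, by reweighting the projection with a function of its state at a single time.
The resulting proof uses only textbook stochastic calculus and Jensen's inequality.
It involves no PDE, no boundary condition and no smoothness of the projected drift.
\end{abstract}

\section{Introduction}

Iterative Markovian fitting (IMF) \citep{shi2023,peluchetti2023} computes a Schr\"odinger bridge by alternating between two operations on path measures.
One fills in the endpoints of a process with bridges of a reference process, which gives a bridge mixture $\Pi$.
The other, the \emph{Markovian projection}, replaces $\Pi$ by a diffusion $\bM^*$ whose drift can be learned by regression.
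\citet{haggbom2026} carried IMF over to processes that are reflected at the boundary of a domain.
Their main theoretical result, Proposition~4.1, says that $\bM^*$ has the time marginals of $\Pi$, that it minimizes $\KL(\Pi\,\|\,\cdot)$ among reflected Markov diffusions, and that the minimum is a mean squared difference of drifts.

Our aim is a simpler proof of this result.
The idea is familiar from exponential families, where a maximum likelihood fit reproduces the mean of every statistic by which the model can be tilted.
If $\bM^f$ is the probability measure proportional to $e^{f(X_T)}\bM^*$, then
\begin{equation}\label{eq:idea}
  \KL(\Pi\,\|\,\bM^f)-\KL(\Pi\,\|\,\bM^*)=\log\bE_{\bM^*}\big[e^{f(X_T)}\big]-\bE_\Pi[f(X_T)].
\end{equation}
The tilted measure is again a reflected diffusion whose drift depends only on time and position, so optimality makes \eqref{eq:idea} nonnegative.
Differentiating at $f=0$ gives $\bM^*_T=\Pi_T$.

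\paragraph{Notation}
Throughout, $X$ is the coordinate process on $C([0,1],D)$, and $X_{[s,t]}$ is its restriction to $[s,t]$.
The domain $D\subseteq\bR^d$ is closed, and its boundary has zero Lebesgue measure, as for any convex or piecewise smooth domain.
Subscripts on a path measure indicate marginals and conditionals, so that $\bP_{t\mid s}$ is the law, or the density, of $X_t$ given $X_s$.
We write $\KLT$ for the divergence between the laws of $X_{[0,T]}$, and $[\cdot,\cdot]$ for quadratic covariation.
Coefficients without arguments are evaluated at $(t,X_t)$, and gradients act on the state at time $t$.

\section{Related work}

\subsection{Markovian projection and mimicking}

Matching the marginals of an It\^o process by conditioning its coefficients on the current state is the subject of the mimicking theorems of \citet{gyongy1986} and \citet{brunick2013}.
In bridge matching, the usual argument shows that both families of marginals solve one Fokker--Planck equation, and then appeals to uniqueness for that equation \citep{shi2023,peluchetti2023}.
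\citet{haggbom2026}, the work closest to ours, follow this route and check in addition that the Neumann condition survives mixing.
Uniqueness for such boundary value problems is a question in its own right; see \citet{cont2026} for bounded drifts and for certain singular ones.

\subsection{Entropy methods}

\citet{cattiaux1994} construct Markov diffusions with prescribed marginals under a finite energy condition, as minimizers of the divergence from a reference process.
Related results are given by \citet{baradat2020} and \citet{athreya2023}.
In these minimization problems the first argument of the divergence varies, the marginals are imposed, and the Markov property is deduced.
We vary the second argument, impose Markov dynamics, and deduce the marginals.

The individual tools are classical.
For moment matching in exponential families, see \citet{csiszar2004}.
Bounding a divergence from below with exponential supermartingales is the easy half of the Donsker--Varadhan principle, and is also the starting point of \citet{leonard2012}.
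Our Lemma~\ref{lem:tilt} is an elementary case of the principle, going back to Motoo, that the derivative of an additive functional is a function of the state \citep[see][]{cinlar1980}.
What we contribute is their combination into a proof of the projection theorem, and we prove each of them in the form needed.

\section{Reflected bridge matching}

In this section we recall the setting of \citet{haggbom2026}, in the generality of their appendix, where the scalar $\sigma$ may depend on the state.
Consider weak solutions of the reflected SDE (RSDE)
\begin{equation}\label{eq:rsde}
  dX_t=\big(\mu(t,X_t)+v(t,X_t)\big)\,dt+\sigma(t,X_t)\,dW_t+n(X_t)\,dL_t
\end{equation}
with measurable coefficients.
Here $n$ is the inward unit normal, and the continuous nondecreasing process $L$ grows only when $X\in\partial D$.
The reference measure $\bQ$ is the law obtained for $v=0$.
The class $\calM^r$ consists of the Markov laws given by such equations, with any initial law, any $v$, and any positive diffusion coefficient in place of $\sigma$.

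A coupling $\Pi_{0,1}$ defines the bridge mixture $\Pi=\bQ_{\mid0,1}\Pi_{0,1}$.
Its Markovian projection $\bM^*$ is the law of \eqref{eq:rsde} with $X_0\sim\Pi_0$ and with $v$ equal to
\begin{equation}\label{eq:vstar}
  v^*(t,x)=\sigma^2(t,x)\,\bE_\Pi\big[\nabla\log\bQ_{1\mid t}(X_1\mid X_t)\;\big|\;X_t=x\big].
\end{equation}
The regularity of $\Pi$ is expressed through $\varphi_{1\mid0}\coloneqq d\Pi_{1\mid0}/d\bQ_{1\mid0}$ and, for $t<1$,
\begin{equation}\label{eq:phi}
  \varphi_{t\mid0}(x\mid x_0)\coloneqq\int_D\varphi_{1\mid0}(y\mid x_0)\,\bQ_{1\mid t}(y\mid x)\,dy.
\end{equation}

\section{Projection by exponential tilting}

\subsection{The projection theorem}

We collect the assumptions that \citet{haggbom2026} make in their statement or use in its proof.
\begin{itemize}
  \item[(A1)] We have $\sigma>0$, and $\bQ$ is Markov with transition densities.
  The RSDEs defining $\bQ$, $\bM^*$ and the members of $\calM^r$ have solutions, unique in law on each interval $[0,T]$.
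  \item[(A2)] The laws $\Pi_{0,1}$ and $\bQ_{0,1}$ are equivalent.
  For each $x_0$, the function $\varphi_{t\mid0}(x\mid x_0)$ is $C^{1,2}$ on $[0,1]\times D$.
  The gradient of \eqref{eq:phi} may be taken under the integral, and the conditional expectation \eqref{eq:vstar} exists.
  \item[(A3)] For each $T<1$, some $\bM\in\calM^r$ has $\KLT(\Pi\,\|\,\bM)<\infty$.
\end{itemize}
The last of these is a weakened form of their finite divergence assumption; see Section~\ref{sec:comparison}.

\begin{proposition}[{\citealp[Proposition~4.1]{haggbom2026}}]\label{prop:main}
Under \textup{(A1)--(A3)}:
\begin{enumerate}[(i)]
  \item $\bM^*_t=\Pi_t$ for every $t\in[0,1]$.
  \item $\bM^*$ minimizes $\KL(\Pi\,\|\,\bM)$ over $\bM\in\calM^r$. It is the only minimizer, unless all these divergences are infinite.
  \item The minimum is
  \[
    \KL(\Pi\,\|\,\bM^*)=\frac12\int_0^1\bE_{\Pi}\Big[\sigma^{-2}\big\|\sigma^2\,\bE_\Pi[\nabla\log\bQ_{1\mid t}(X_1\mid X_t)\mid X_0,X_t]-v^*\big\|^2\Big]\,dt.
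  \]
\end{enumerate}
\end{proposition}

Appendix~\ref{sec:proofs} contains the complete proof, which runs as follows.
Let $J$ be the right-hand side in (iii), and suppose for now that it is finite.
By Jensen's inequality, every solution of an equation \eqref{eq:rsde} has divergence at least $J$ (Lemma~\ref{lem:lower}).
Now weight $\bQ$ by the Girsanov exponential $Z$ of $v^*$, tilt by $e^{f(X_T)}$, and normalize.
The result solves such an equation (Lemma~\ref{lem:tilt}), and its divergence can be read off from its density.
Comparing the two gives
\[
  \bE_\Pi[f(X_T)]\le\log\bE_\bQ\big[e^{f(X_T)}Z_T\big].
\]
At $f=0$, this says that $Z$ is a true martingale.
It is therefore the density of $\bM^*$, which gives (ii) and (iii).
The derivative at $f=0$ gives (i).

\subsection{Limitations and comparison with the original proof}\label{sec:comparison}

The original proof has three parts.
The first identifies the drift of $\Pi$ by It\^o's formula, and we keep it (Section~\ref{sec:density}).
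The second proves (i) from the mixture theorem of \citet{peluchetti2023} and an extension of it to the Neumann problem.
It inherits that theorem's hypotheses, namely that the marginal densities are the unique solutions of their Fokker--Planck equations and that derivatives commute with mixing.
The third proves (ii) and (iii) from Theorems~2.1 and~2.3 of \citet{leonard2012}.
Our two lemmas replace the second and third parts, along with the theorems imported there.

Since we reach the marginals through the divergence, we need the finiteness condition (A3).
It is implied by the original conclusion that $\bM^*$ is \emph{the} minimizer, since otherwise all members of $\calM^r$ would tie at $+\infty$.
Indeed, the original proof of (ii) and (iii) assumes a finite divergence on the whole of $[0,1]$.
Moreover, (A3) is automatic if $D$ is compact and each $\bQ_{1\mid t}$, $t<1$, is positive and continuous on $D\times D$, as for reflected Brownian motion on the cube.
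In that case
\[
  \varphi_{T\mid0}(x\mid x_0)=\int_D\frac{\bQ_{1\mid T}(y\mid x)}{\bQ_{1\mid0}(y\mid x_0)}\,\Pi_{1\mid0}(dy\mid x_0)
\]
is bounded, so we may take for $\bM$ the reference process started from $\Pi_0$.
Remark~\ref{rem:degenerate} covers the degenerate case in which (A3) fails, under the original hypotheses.

\section{Discussion}

We have shown that the reflected Markovian projection preserves marginals because it is optimal in a class that is closed under tilting.
The reflection term plays no active role, since an equivalent change of measure leaves it untouched, and the same proof applies to $D=\bR^d$.
When the right-hand side in (iii) is finite, the argument also constructs a solution of the projected RSDE, with no Lipschitz or Novikov condition on $v^*$.
Uniqueness of that solution remains an assumption, as in the original statement.

\appendix

\section{Theory and proofs}\label{sec:proofs}

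We take $\bQ_0=\Pi_0$, since reweighting the starting point changes neither the RSDE nor its bridges.
Martingales refer to the usual augmentation of the filtration of $X$.
Having transition densities, $\bQ$ spends zero time on $\partial D$, so its driving noise can be read off the path:
\begin{equation}\label{eq:W}
  W_t=\int_0^t\one_{\{X_s\notin\partial D\}}\,\sigma^{-1}\,(dX_s-\mu\,ds).
\end{equation}
We use Girsanov's theorem in the following form \citep[Theorem~III.3.11, with L\'evy's characterization]{jacod2003}.
If $\bP$ is equivalent to $\bQ$ with c\`adl\`ag density process $N$, then $W-[\log N,W]$ is a $\bP$-Brownian motion.
By the Kunita--Watanabe inequality, $[\log N,W]_t=\int_0^ta_s\,ds$ for some process $a$.
The reference RSDE is an almost sure identity, so under $\bP$ it becomes \eqref{eq:rsde} with $\sigma a_t$ in place of $v(t,X_t)$ and the same reflection term.
In particular, this applies when $N$ is the exponential
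\[
  \calE(a)_t\coloneqq\exp\Big(\int_0^ta_s\cdot dW_s-\frac12\int_0^t\|a_s\|^2ds\Big).
\]

\subsection{The density of a bridge mixture}\label{sec:density}

This computation is the one in \citet{shi2023} and \citet{haggbom2026}.
We have $d\Pi/d\bQ=\varphi_{1\mid0}(X_1\mid X_0)>0$.
By the Markov property, the density process is $\Phi_t\coloneqq\varphi_{t\mid0}(X_t\mid X_0)$, a positive continuous martingale with $\Phi_0=1$.
Apply It\^o's formula given $X_0$.
As $\Phi$ is a martingale, the terms of finite variation, including the boundary term, add up to zero.
What remains is $d\Phi_t=\sigma\nabla\varphi_{t\mid0}\cdot dW_t$.
Thus $\Phi=\calE(\beta)$, where
\[
  \beta_t\coloneqq\sigma\,\nabla\log\varphi_{t\mid0}(X_t\mid X_0)
  =\sigma\,\bE_\Pi\big[\nabla\log\bQ_{1\mid t}(X_1\mid X_t)\;\big|\;X_0,X_t\big].
\]
For the second equality, differentiate \eqref{eq:phi} and note that its integrand, divided by $\varphi_{t\mid0}$, is the density of $\Pi_{1\mid0,t}$.
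By Girsanov's theorem, $B_t\coloneqq W_t-\int_0^t\beta_s\,ds$ is a $\Pi$-Brownian motion.
Set
\begin{equation}\label{eq:bJ}
  b_t\coloneqq\frac{v^*(t,X_t)}{\sigma(t,X_t)}=\bE_\Pi[\beta_t\mid X_t],
  \qquad
  J_T\coloneqq\frac12\,\bE_\Pi\int_0^T\|\beta_t-b_t\|^2dt,
\end{equation}
so that $J_1$ is the right-hand side in (iii).

\subsection{A lower bound on the divergence}

\begin{lemma}\label{lem:lower}
Let $\bM$ be the law of any solution of \eqref{eq:rsde} on $[0,T]$, not necessarily unique and possibly with another diffusion coefficient. Then
\[
  \KLT(\Pi\,\|\,\bM)\ \ge\ J_T+\KL(\Pi_0\,\|\,\bM_0)+\frac12\,\bE_\Pi\int_0^T\sigma^{-2}\|v-v^*\|^2dt.
\]
\end{lemma}

\begin{proof}
We may assume that the left-hand side is finite, so that $\Pi\ll\bM$ on $[0,T]$.
The process $Y_t\coloneqq\int_0^t\one_{\{X_s\notin\partial D\}}(dX_s-(\mu+v)\,ds)$ is a continuous local martingale under $\bM$.
Stochastic integrals and quadratic variations are unchanged on passing from $\bM$ to $\Pi$, under which
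\[
  dY_t=\sigma\,(dB_t+\delta_t\,dt),\qquad\delta_t\coloneqq\beta_t-v/\sigma.
\]
Let $\theta_t\coloneqq\delta_t$ where $\delta_t$ is defined, $\|\delta_t\|\le k$ and $\sigma\ge1/k$, and let $\theta_t\coloneqq0$ elsewhere. Put
\[
  U_t\coloneqq\int_0^t\sigma^{-1}\theta_s\cdot dY_s,
  \qquad
  G\coloneqq\frac{d\Pi_0}{d\bM_0}(X_0)\,\exp\Big(U_T-\frac12[U,U]_T\Big).
\]
Exponential local martingales are supermartingales, so $\bE_\bM[G]\le1$.
Jensen's inequality, applied under $\Pi$ to $G/(d\Pi/d\bM)$, now gives
\[
  \KLT(\Pi\,\|\,\bM)\ge\bE_\Pi[\log G]
  =\KL(\Pi_0\,\|\,\bM_0)+\bE_\Pi\Big[\int_0^T\theta_t\cdot dB_t+\frac12\int_0^T\|\theta_t\|^2dt\Big].
\]
The stochastic integral has mean zero, and $\|\theta_t\|$ increases to $\|\delta_t\|$ as $k\to\infty$.
Finally, $\delta_t=(\beta_t-b_t)+(v^*-v)/\sigma$.
Given $X_t$, the first term is centered and the second is constant, so their mean squares add.
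\end{proof}

\subsection{Exponential tilts}

Fix $T\in(0,1]$ with $J_T<\infty$.
Then $\int_0^T\|b_t\|^2dt$ is finite almost surely under $\Pi$, and hence under $\bQ$.
So $Z\coloneqq\calE(b)$ is a positive $\bQ$-supermartingale on $[0,T]$.
For bounded measurable $f\colon D\to\bR$, define a probability measure on paths over $[0,T]$ by
\[
  d\bM^f\coloneqq c_f^{-1}\,e^{f(X_T)}Z_T\,d\bQ,
  \qquad
  c_f\coloneqq\bE_\bQ\big[e^{f(X_T)}Z_T\big]\in(0,\infty).
\]

\begin{lemma}\label{lem:tilt}
Under $\bM^f$, the process $X$ solves \eqref{eq:rsde} on $[0,T]$ for some measurable function $v(t,x)$.
\end{lemma}

\begin{proof}
Let $N$ be the density process of $\bM^f$, and write $[\log N,W]_t=\int_0^ta_s\,ds$.
By Girsanov's theorem, it suffices to show that $a_t$ is a function of $(t,X_t)$.

Call a process \emph{additive} if its increment over each interval $[s,t]$ is almost surely a function of $X_{[s,t]}$.
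By \eqref{eq:W}, $W$ is additive, and so is $\log Z$, because $b_t$ is a function of $(t,X_t)$.
The Markov property of $\bQ$ then gives
\begin{equation}\label{eq:N}
  N_t=c_f^{-1}\,Z_t\;\bE_\bQ\big[e^{f(X_T)}Z_T/Z_t\;\big|\;X_t\big],
\end{equation}
so $\log N$ is additive.
Hence $[\log N,W]$ is additive, being a limit in probability of sums of products of increments.

For almost every $t$, this covariation is almost surely differentiable at $t$ with derivative $a_t$.
As a left derivative, $a_t$ is a function of $X_{[0,t]}$.
As a right derivative, it is a function of $X_{[t,T]}$.
Under $\bQ$, these two pieces of the path are independent given $X_t$.
Thus $a_t$ is independent of itself given $X_t$, which means that it is a function of $X_t$.\footnote{A version that is jointly measurable in $(t,x)$ is obtained by conditioning $\arctan a$, componentwise, on $(t,X_t)$ under $dt\otimes\bQ$.
Also, the Markov property is only needed for the raw filtration of $X$.
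It gives \eqref{eq:N} whenever $N_t=N_{t-}$ almost surely, hence outside a countable set of times, and this suffices because $[\log N,W]$ is continuous.}
\end{proof}

\subsection{Proving Proposition~\ref{prop:main}}

\begin{proof}
Let $T\in(0,1]$ be such that $J_T<\infty$.
Substituting $dW_t=dB_t+\beta_t\,dt$ in $\Phi=\calE(\beta)$ and $Z=\calE(b)$ gives
\[
  \log\frac{\Phi_T}{Z_T}=\int_0^T(\beta_t-b_t)\cdot dB_t+\frac12\int_0^T\|\beta_t-b_t\|^2dt,
\]
which has mean $J_T$ under $\Pi$. Therefore
\begin{equation}\label{eq:KLf}
  \KLT(\Pi\,\|\,\bM^f)=J_T+\log c_f-\bE_\Pi[f(X_T)].
\end{equation}
By Lemmas~\ref{lem:lower} and~\ref{lem:tilt}, the left-hand side is at least $J_T$.
So, for every bounded measurable $f$,
\begin{equation}\label{eq:key}
  \bE_\Pi[f(X_T)]\le\log\bE_\bQ\big[e^{f(X_T)}Z_T\big].
\end{equation}
Taking $f=0$ gives $\bE_\bQ[Z_T]\ge1$, so the supermartingale $Z$ is a martingale.
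By Girsanov's theorem, $\bM^0=Z_T\bQ$ solves \eqref{eq:rsde} with $v=v^*$ and initial law $\Pi_0$.
By uniqueness, $\bM^0=\bM^*$ on $[0,T]$.
This law is Markov, since $Z_T=Z_t\cdot(Z_T/Z_t)$ factors into a function of $X_{[0,t]}$ and a function of $X_{[t,T]}$.

For (i), replace $f$ by $\varepsilon f$ in \eqref{eq:key}, with $\varepsilon\in\bR$.
The two sides agree at $\varepsilon=0$, and hence so do their derivatives there:
\[
  \bE_\Pi[f(X_T)]=\bE_{\bM^*}[f(X_T)].
\]
By (A3) and Lemma~\ref{lem:lower}, $J_T<\infty$ for every $T<1$.
Thus $\bM^*_T=\Pi_T$ for $0<T<1$, and at the endpoints by continuity of the paths.

For (ii) and (iii), if $J_1=\infty$, then all divergences are infinite by Lemma~\ref{lem:lower} and we are done.
Otherwise, \eqref{eq:KLf} with $T=1$ and $f=0$ is (iii), and Lemma~\ref{lem:lower} shows that $\bM^*$ is a minimizer.
For any minimizer $\bM$, the same lemma forces $\bM_0=\Pi_0$ and $v=v^*$ almost everywhere under $dt\otimes\Pi$.
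The diffusion coefficients agree in the same sense, because $\Pi\ll\bM$ and both are determined by the quadratic variation of $X$.
Since $\bM^*$ is equivalent to $\Pi$, it solves the RSDE of $\bM$, and uniqueness gives $\bM=\bM^*$.
\end{proof}

\begin{remark}\label{rem:degenerate}
Assumption (A3) was used only for (i).
If it fails, all divergences are infinite and (ii) no longer singles out $\bM^*$.
The original argument still yields (i) in that case, from its additional hypotheses that limits may be exchanged and that the Neumann Fokker--Planck equation of $\bM^*$ determines the marginals.
If these are granted, (i) follows directly from Section~\ref{sec:density}.
Indeed, for a test function $h$ with $\nabla h\cdot n=0$ on $\partial D$, It\^o's formula under $\Pi$ and \eqref{eq:bJ} give
\[
  \frac{d}{dt}\bE_\Pi[h(X_t)]
  =\bE_\Pi\Big[(\mu+\sigma\beta_t)\cdot\nabla h+\tfrac12\sigma^2\Delta h\Big]
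  =\bE_\Pi\Big[(\mu+v^*)\cdot\nabla h+\tfrac12\sigma^2\Delta h\Big],
\]
which is that equation in weak form.
\end{remark}

\end{document}
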